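\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\Large\textbf{Population-based reversible jump\\ at the spectral threshold}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We show that changing the weights given to model dimensions along a tempering ladder can turn a superpolynomial mixing time into a polynomial one. The target is the posterior for a group of unknown size $k$, among $p$ variables, whose pairwise scores have mean $\mu$; the planted clique problem is a special case. When $\mu k$ exceeds a constant multiple of $\surd p$, a population sampler with local mutations and exchanges converges in polynomial time from every initial state. This is the conjectured limit of all efficient algorithms, up to the constant. The sampler does not use $k$. The result covers all $k\le p/2$, including the regime in which the group cannot be recovered exactly and its size is uncertain. In contrast, if only the likelihood is tempered and $k\le p^{1-\delta}$, then every ladder and every population size requires superpolynomial work.

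\noindent\emph{Some key words}: Bayesian variable selection, Parallel tempering, Planted clique, Population Monte Carlo, Spectral gap
\end{abstract}

\section{Introduction}

Reversible jump Markov chain Monte Carlo (Green, 1995) simulates from a posterior on a union of models of different dimension. Its usual failure is to remain among small models when the data support a much larger one, because the models in between are improbable.

Jasra, Stephens \& Holmes (2007) proposed running a population of chains with related targets. They observed that tempering the likelihood pushes the chains towards small dimensions. They suggested correcting this through the prior on the dimension, and found experimentally that holding some chains at prescribed dimensions mattered greatly. Their theory did not explain this, and they left open both the design of such populations and the analysis of large ones. We ask how much can be gained by controlling the dimension across a population, beyond what any choice of temperatures can give.

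\subsection{Population-based Markov chain Monte Carlo}

A population sampler has invariant distribution $\pi^*=\pi_0\otimes\cdots\otimes\pi_N$, with $\pi_N$ the target. A \emph{mutation} updates one member, and an \emph{exchange} is a Metropolis proposal to swap two members (Geyer, 1991).

Spectral gap bounds are given by Madras \& Zheng (2003), Woodard et al.\ (2009) and Lee \& Shen (2023); see also Son (2026) and Rudzis (2026). The general bounds of Woodard et al.\ and of Lee \& Shen use one partition into modes for all temperatures, and deteriorate with the number of modes. The posterior considered here contains a spin glass at low temperature, for which no such partition is available.

\subsection{Contribution and Structure of Paper}

Section 2 introduces the planted submatrix posterior and shows that tempering its likelihood fails (Theorem \ref{slow}). Section 3 gives a population that also reweights the dimensions. Our main result, Theorem \ref{fast}, is that it mixes in polynomial time as soon as the signal is a constant multiple of the spectral norm of the noise. To our knowledge, this is the first local sampler shown to converge to this posterior from every starting point at that signal strength. No logarithmic factor is lost. This matters for posterior simulation: once $\mu k$ exceeds a large multiple of $(p\log p)^{1/2}$, the posterior is essentially a point mass. Section 4 is a discussion, and the proofs are in the appendices.

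\subsection{Notation}

Let $E$ be the set of subsets of $[p]=\{1,\dots,p\}$, identified with their indicator vectors. Write $x\sim x'$ if $|x\triangle x'|\in\{1,2\}$. For a finite measure $\nu$ on $E$, put
\begin{align*}
\V_\nu(f)&=\inf_{c}\sum_x\nu(x)\{f(x)-c\}^2,\\
\D_\nu(f)&=\sum_{\{x,x'\}:\,x\sim x'}\min\{\nu(x),\nu(x')\}\{f(x)-f(x')\}^2 .
\end{align*}
Both are increasing and homogeneous in $\nu$, and $\D_{\nu+\nu'}\ge\D_\nu+\D_{\nu'}$. The integral of $f$ is $\nu(f)$, and $\|f\|_\nu^2=\nu(f^2)$. The Euclidean norm of a vector $s$ is $|s|$, and the operator norm of a matrix $W$ is $\|W\|$. Absolute positive constants are denoted $c$ and $C$. `With high probability' refers to the data, as $p\to\infty$.

\section{An Illustrative Example: A Group of Unknown Size}

\subsection{Model}

An unknown set $S\subset[p]$ has size $k$. We observe independent scores $Y_{ij}=Y_{ji}$, $i<j$, with law $P_1$ if $i,j\in S$ and law $P_0$ otherwise. For instance, $S$ might be a module of co-expressed genes. Two cases are treated together.
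\begin{itemize}
\item \emph{Gaussian}: $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\mu,1)$, with $0<\mu\le1$.
\item \emph{Binary}: $P_0$ and $P_1$ are the laws on $\{-1,1\}$ with means $0$ and $\mu$, where $\mu\in(0,1/2]\cup\{1\}$. The value $\mu=1$ gives the planted clique problem.
\end{itemize}
The effect size $\mu$ is known and $k$ is not. We use the variable selection prior of Jasra et al.\ (2007), which is uniform on the dimension. The prior, likelihood and posterior are
\[
\varpi(x)=\frac1{p+1}\binom p{|x|}^{-1},\quad
L(x)=\prod_{i<j;\ i,j\in x}\frac{dP_1}{dP_0}(Y_{ij}),\quad
\pi(x)\propto L(x)\varpi(x).
\]
Let $H(x)=\sum_{i<j;\ i,j\in x}Y_{ij}$. Except in the clique case,
\begin{equation}\label{lik}
\log L(x)=\gamma H(x)-\gamma'\binom{|x|}2,
\end{equation}
where $(\gamma,\gamma')$ is $(\mu,\mu^2/2)$ for Gaussian data and $(\operatorname{artanh}\mu,-\frac12\log(1-\mu^2))$ for binary data.

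\subsection{Performance of Tempered Samplers}

Say that a population kernel has \emph{range} $\ell$ if each member of the new population is within Hamming distance $\ell$ of some member of the old one. This allows arbitrary exchanges, informed births and deaths, and crossovers that move at most $\ell$ variables. Reversibility is not required.

\begin{thm}\label{slow}
Fix $\delta\in(0,1)$ and suppose that $\surd p/\mu\le k\le p^{1-\delta}$. With high probability, the following holds for every population size $n$, all targets proportional to $L^{\zeta_i}\varpi$ with $\zeta_1=1$ and $\zeta_2,\dots,\zeta_n\in[0,1]$, and every kernel of range $\delta\log p/(3\mu^2)$ that preserves their product. There is an initial state in the support from which the law of the first member is at total variation distance at least $1/2-o(1)$ from $\pi$ at all times $t$ with
\[
nt\le\tfrac14\exp\{\delta^2(\log p)^2/(15\mu^2)\}.
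\]
\end{thm}
\begin{proof}See Appendix 2.\end{proof}

If $k=p^\alpha$ with $1/2<\alpha<1$, and $\mu k$ is any fixed multiple of $\surd p$ exceeding $\surd p$, the work required is therefore more than $\exp(p^{2\alpha-1})$.

\subsection{Alternative Algorithms}

Spectral methods estimate $S$ when $\mu k\ge C\surd p$ (Alon et al., 1998). Message passing lowers the constant to $e^{-1/2}$ for $k=o(p)$ (Deshpande \& Montanari, 2015; Hajek et al., 2018). It is conjectured that no efficient algorithm succeeds when $\mu k=o(\surd p)$; Sohn \& Wein (2025) prove sharp lower bounds for low-degree polynomials.

Most results for Markov chains are negative. The Metropolis process on cliques is slow (Jerrum, 1992), even for $k=p^{1-\delta}$ and with simulated tempering (Chen et al., 2023). Theorem \ref{slow} is a bottleneck argument of the same kind. Ben Arous et al.\ (2020) found bottlenecks in the Gaussian model and asked whether there are matching positive results.

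The idea that oversized models can remove such barriers is due to Gamarnik \& Zadik (2019). Gheissari et al.\ (2023) proved that gradient descent, and a low-temperature version of it, finds cliques of size $C\surd p$ when started from the full vertex set, and that descent from the empty set fails. Lovig et al.\ (2025) give local search methods for sparse tensors that are optimal up to logarithms. These are recovery guarantees from chosen starting points. Angelini (2018) studies parallel tempering for cliques numerically.

For posterior simulation in dense spiked matrix models, Montanari \& Wu (2023) use a diffusion driven by message passing, with a Wasserstein guarantee. Paliy \& Sohn (2026) prove rapid mixing within a phase, from a spectral initialization.

\section{Population-Based Reversible Jump}

\subsection{The Structure of the Population}

Let $\Lambda$ be a large absolute constant, and put
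\[
b=\mu\surd p,\qquad h_*=28\log b,\qquad
\theta=\Big\lceil\max\Big\{\Lambda\surd p,\ \frac{3H([p])}{\Lambda p}\Big\}\Big\rceil .
\]
For $h\ge0$, define the probability distribution
\[
\rho_h(x)\propto\exp\{hH(x)/\theta-h|x|\}.
\]
With $M=p^4$ and $N=2M$, the targets are
\[
\pi_j=\rho_{jh_*/M}\quad(0\le j\le M),\qquad
\pi_{M+j}\propto\rho_{h_*}^{1-j/M}\pi^{j/M}\quad(1\le j\le M).
\]
Thus $\pi_0$ is uniform on $E$ and $\pi_N=\pi$. When (\ref{lik}) applies, each $\pi_j$ has the form $w_j(|x|)L(x)^{\zeta_j}$. It differs from a target in Theorem \ref{slow} only in the weights given to the dimensions. The typical dimension falls from $p/2$ to about $k$ along the first half of the ladder.

\subsection{The Algorithm}

The kernel $\widetilde K$ holds with probability $1/2$. Otherwise it performs one of the following steps, chosen with equal probability, and accepts or rejects by the Metropolis rule.
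\begin{enumerate}
\item \emph{Mutation.} Choose a member uniformly. Draw $i,i'$ independently and uniformly from $[p]$, and propose to replace its state $x$ by $x\triangle\{i,i'\}$.
\item \emph{Exchange.} Choose two adjacent members uniformly and propose to swap their states.
\end{enumerate}
No normalizing constants are needed. The population of empty models is always in the support of $\pi^*$.

\subsection{Main Result}

\begin{thm}\label{fast}
There is an absolute constant $\Lambda$ with the following property. Suppose that
\[
\mu k\ge2\Lambda^2\surd p,\qquad k\le p/2 .
\]
Then, with high probability, $\widetilde K$ has spectral gap at least $cp^{-15}$, and for every $x_{0:N}$ in the support of $\pi^*$ and all $t$,
\[
\|\widetilde K^t(x_{0:N},\cdot)-\pi^*\|_{TV}\le\exp(Cp^6-ctp^{-15}).
\]
\end{thm}
\begin{proof}See Appendix 2.\end{proof}

\noindent\emph{Remark} 1. If $\mu^2k/\log p\to\infty$, then $\pi(S)\to1$ by (\ref{W4}) below. In particular, the sampler finds planted cliques of size $2\Lambda^2\surd p$ in polynomial time, from any initial state in its support.

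\medskip
\noindent\emph{Remark} 2. If $k$ is of order $p$ and $\mu k$ is of order $\surd p$, then $\mu^2k$ is bounded. The data then carry bounded information about each variable, even if the status of all the others is revealed, so $S$ cannot be recovered exactly. The theorem still gives samples from the posterior, and hence from the posterior of $k$, to any accuracy in total variation.

\subsection{A Criterion for Population Kernels}

The proof uses the following result, in which the partition may change with $j$ and may have any number of cells. Condition (c) is related to the persistence condition of Woodard et al.\ (2009). Write $x^{[j]}$ for the population $x$ with members $j-1$ and $j$ swapped, and put
\[
\D^*(f)=\sum_{j=0}^N\pi^*\{\D_{\pi_j}(f)\}+\sum_{j=1}^N\sum_x\min\{\pi^*(x),\pi^*(x^{[j]})\}\{f(x)-f(x^{[j]})\}^2,
\]
where $\D_{\pi_j}$ acts on member $j$ with the others fixed.

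\begin{prop}\label{ladder}
Suppose that $\pi_j\le2\pi_{j-1}$ for all $j\ge1$, and that $\prod_{j\ge1}\pi_j(\pi_j/\pi_{j-1})\le1.01$. Let the support of each $\pi_j$ be partitioned into cells, one of which is called the core, $\mathsf C_j$. Let $\pi_0$ have only one cell. Assume that, for some $\kappa\ge1$:
\begin{enumerate}
\item[(a)] $\pi_j(\mathsf C_j)\ge9/10$;
\item[(b)] $\sum_A\V_{\pi_j1_A}(f)\le\kappa\D_{\pi_j}(f)$ for all $f$, the sum being over the cells of $\pi_j$;
\item[(c)] for $j\ge1$, the ratio $\pi_j/\pi_{j-1}$ varies by a factor of at most $4$ on each cell of $\pi_j$, and $\pi_j(A)\le\lambda_j\pi_{j-1}(A)$ for each such cell $A\ne\mathsf C_j$, where $\lambda_j\ge1$ and $\prod_j\lambda_j\le2$.
\end{enumerate}
Then $\var_{\pi^*}(f)\le C\kappa N^2\D^*(f)$ for all $f$.
\end{prop}
\begin{proof}See Appendix 2.\end{proof}

\noindent\emph{Remark} 3. A state that loses mass along the ladder can be a cell by itself, and then contributes nothing to (b). This is why we need no description of the spurious modes of the posterior.

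\section{Discussion}

For this posterior, Theorems \ref{slow} and \ref{fast} confirm the advice of Jasra et al.\ (2007) to control the dimension across the population. The mechanism is that an oversized model contains a fixed fraction of $S$ by chance. It therefore feels the signal at a temperature high enough for the noise to be harmless. The dimension can then be reduced without losing $S$.

We have not optimized $\Lambda$, the population size or the exponent, and the stated values are not practical recommendations. Our dimension weights are smooth, whereas the constrained chains of Jasra et al.\ use hard windows. The best constant attainable by reweighted tempered posteriors remains open, as do signals of mixed sign and models with several groups.

\subsection*{Appendix 1: Noise Estimates and a Poincar\'e Inequality}

Let $W=Y-\E Y$, with zero diagonal, and $H_W(x)=x^{T}Wx/2$. Put $r=r(x)=|x\triangle S|$ and $\psi(r)=r\log(ep/r)$. On $[0,p]$, $\psi$ is concave and increasing, $r\le\psi(r)\le p$, and $\binom pr\le e^{\psi(r)}$.

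Let $d=d(x)$ count the pairs contained in exactly one of $x$ and $S$. Then $d=rk-r(r+1)/2+|x\setminus S|^2$. Since $|x\setminus S|\ge(r-k)_+$, for $k\ge7$ we have
\begin{equation}\label{pairs}
rk/3\le d\le r\min(k+r,p).
\end{equation}

\begin{lem}\label{events}
Let $k\ge7$. With high probability, for all integers $n\ge1$, all $s\in\mathbb R^p$ and all $x\in E$,
\begin{gather}
\|W\|\le C\surd p,\qquad |s^TWs|\le C(np)^{1/4}(|s|^2+\|s\|_1^2/n),\label{W1}\\
\textstyle\max_i\sum_jW_{ij}^4\le Cp,\label{W2}\\
|H_W(x)-H_W(S)|\le C\{d\psi(r)\}^{1/2},\label{W3}\\
\log\{\pi(x)/\pi(S)\}\le7\psi(r)-\mu^2kr/12.\label{W4}
\end{gather}
\end{lem}

\begin{proof}
The entries of $W$ are uniformly sub-Gaussian. For $n\le p$, take $1/4$-nets on each pair of supports of size $n$. A union bound gives $|v^TWv'|\le C\psi(n)^{1/2}\le C(np)^{1/4}$ for all $n$-sparse unit vectors $v,v'$, except with probability $e^{-2\psi(n)}\le p^{-2}$. Split $s$ into blocks of $n$ coordinates in decreasing order of modulus. The Euclidean norms of the blocks sum to at most $|s|+\|s\|_1/\surd n$. This proves (\ref{W1}), with the case $n=p$ covering $\|W\|$ and all larger $n$.

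Markov's inequality for the fourth central moment of each row sum gives (\ref{W2}). The difference in (\ref{W3}) is a signed sum of $d$ entries, so (\ref{W3}) is another union bound.

In both models $\int(dP_0\,dP_1)^{1/2}\le e^{-\mu^2/8}$, so $\E\{L(x)/L(S)\}^{1/2}\le e^{-\mu^2d/8}$. Hence $\log\{L(x)/L(S)\}\le6\psi(r)-\mu^2d/4$, except with probability $e^{-3\psi(r)}$. These probabilities sum to $o(1)$ over $x\ne S$. Finally, $\binom pj\le\binom p{j'}\binom p{|j-j'|}$ gives
\begin{equation}\label{prior}
|\log\{\varpi(x)/\varpi(S)\}|\le\psi(r),
\end{equation}
and (\ref{W4}) follows from (\ref{pairs}).
\end{proof}

The next lemma is a local-to-global argument in the tradition of Oppenheim (2018). Related results for strongly magnetized Ising models are due to Kumar et al.\ (2026) and Paliy \& Sohn (2026). We need an explicit constant, and so give a proof. Define
\[
\chi_n(j)=\prod_{l=0}^{j-1}\frac{(4n-l)_+}{4n-\min(l,n)} .
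\]
This cutoff lies in $[0,1]$, equals $1$ for $j\le n$, and vanishes for $j>4n$.

\begin{lem}\label{sparse}
There is an absolute $\eps_0>0$ with the following property. Let (\ref{W1}) and (\ref{W2}) hold for the restriction of $W$ to $I\subset[p]$. Let $n\ge1$ and $0\le\beta\le\eps_0(np)^{-1/4}$. Let $w$ be a positive function on the subsets of $I$. Suppose that, for fixed signs $\varsigma_i$,
\[
J_{ij}:=\log\frac{w(z\cup\{i,j\})\,w(z)}{w(z\cup\{i\})\,w(z\cup\{j\})}
\quad\text{satisfies}\quad|J_{ij}-\beta\varsigma_i\varsigma_jW_{ij}|\le\frac{\eps_0}n
\]
whenever $|z|\le4n-2$ and $i,j\in I\setminus z$ are distinct. Then the distribution $\nu(z)\propto\chi_n(|z|)w(z)$ satisfies
\begin{align}
\var_\nu(f)&\le7n\,\D_\nu(f),\label{P1}\\
\var_\nu(f)&\le\frac53\sum_z\nu(z)\sum_{i\in z}\{f(z)-f(z\setminus\{i\})\}^2 .\label{P2}
\end{align}
\end{lem}

\begin{proof}
Draw $z$ from $\nu$ and place its elements in distinct, uniformly chosen slots among $4n$. Fill the other slots with a symbol $\circ$. The resulting exchangeable vector $X$ has mass proportional to $w(z)\prod_{l<|z|}\{4n-\min(l,n)\}^{-1}$.

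Condition on all but two slots. The remaining pair has law proportional to $q_iq_jK_{ij}$, where $q$ is a positive probability vector on $\circ$ and the unused elements of $I$, and
\[
1\le K_{\circ\circ}\le1+\frac1{3n},\quad K_{\circ i}=1,\quad K_{ii}=0,\quad K_{ij}=e^{J_{ij}}\qquad(i\ne j\text{ in }I).
\]
By (\ref{W2}), $|\beta W_{ij}|\le C\eps_0$, so $e^{J_{ij}}-1=\beta\varsigma_i\varsigma_jW_{ij}+O(\beta^2W_{ij}^2+\eps_0/n)$.

Take a vector $s$ whose entries sum to zero, and let $s'$ omit the entry $s_\circ$. By (\ref{W2}) and the Cauchy--Schwarz inequality,
\[
\sum_{i,j\in I}W_{ij}^2|s_is_j|\le C\surd p\,|s'|\,\|s\|_1\le C(np)^{1/2}(|s'|^2+\|s\|_1^2/n).
\]
Subtract $(\sum_is_i)^2=0$ from $s^TKs$, and use (\ref{W1}) and $|s_\circ|\le\|s\|_1/2$. For small $\eps_0$,
\[
s^TKs\le\frac{\|s\|_1^2}{12n}-|s'|^2+\frac{|s'|^2+\|s\|_1^2/n}{200}\le\frac{0.089}n(\|s\|_1^2-|s'|^2).
\]
We may also assume $e^{J_{ij}}\ge0.99$, so that
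\[
\sum_i\frac{s_i^2(Kq)_i}{q_i}\ge0.99\Big(\sum_i\frac{s_i^2}{q_i}-|s'|^2\Big)\ge0.99(\|s\|_1^2-|s'|^2).
\]
Consider the reversible chain that draws one slot of the pair given the other. The ratio of the left sides of the last two displays is its Rayleigh quotient at $(s_i/q_i)$. By the minimax principle, its second eigenvalue is at most $\lambda=0.09/n$.

Let $Q_af=f-\E(f\mid X_{-a})$ and $Q=\sum_aQ_a$. If $\phi$ is an eigenfunction of the pair chain with eigenvalue $\lambda'$, then $Q_a+Q_{a'}$ multiplies $\phi(X_a)+\phi(X_{a'})$ by $1-\lambda'$. It multiplies symmetric functions orthogonal to all these by $2$. Thus $(Q_a+Q_{a'})^2\ge(1-\lambda)(Q_a+Q_{a'})$ as forms on symmetric functions. Summing over pairs gives
\[
Q^2\ge\{1-(4n-1)\lambda\}Q\ge\tfrac35Q .
\]
The null space of $Q$ consists of the constants, so $\var_\nu(f)\le\frac53\sum_a\E\var(f\mid X_{-a})$.

Centring each conditional variance at the value for $X_a=\circ$ gives (\ref{P2}). The same sum is $4n$ times the Dirichlet form of a $\nu$-reversible chain that moves between neighbours. That form is at most $\D_\nu$, which gives (\ref{P1}).
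\end{proof}

\subsection*{Appendix 2: Proofs}

\begin{proof}[Proof of Theorem \ref{slow}]
Put $\ell=|x\cap S|$, $\eta=\delta/240$, $\ell_0=\delta\log p/(3\mu^2)$ and $m_0=80\log p/\mu^2$. Define
\[
A=\{x:\ell-\eta|x|\le\ell_0\},\qquad A'=\{x:\ell_0<\ell-\eta|x|\le2\ell_0\}.
\]
Each factor of $L(x)$ has mean at most $e^{\mu^2}$ if its pair lies in $S$, and mean $1$ otherwise.

If $x\in A'$ has size $m>m_0$, then $\ell\le m/3$, and
\[
\pr\{L(x)\ge1\}\le\E L(x)^{1/2}\le\exp\Big[-\frac{\mu^2}8\Big\{\binom m2-\binom\ell2\Big\}+\frac{\mu^2}2\binom\ell2\Big].
\]
This is at most $e^{-\mu^2m(m-1)/36}\le p^{-2m}$. So, with high probability, $L\le1$ on all such $x$. If $x\in A'$ has size at most $m_0$, then $\ell\le\delta\log p/\mu^2$ and $\E L(x)\le p^{\delta\ell/2}$.

Given $|x|=m$, the prior probability of an overlap $\ell>\eta m$ is at most $\binom m\ell(k/p)^\ell\le(ep^{-\delta}/\eta)^\ell$. Therefore
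\[
\E\sum_{x\in A'}\varpi(x)\{1+L(x)1_{|x|\le m_0}\}\le2\sum_{\ell>\ell_0}(ep^{-\delta/2}/\eta)^\ell\le p^{-\delta\ell_0/3}.
\]
Now $L^\zeta\le\max(1,L)$, and $\emptyset\in A$ has weight $1/(p+1)$ for every $\zeta$. By Markov's inequality, with high probability the mass of $A'$ is at most $\omega=p^{-\delta\ell_0/5}$ times that of $A$, for all $\zeta\in[0,1]$ at once.

Start the population from its invariant law conditioned on $A^n$. Its first exit from $A^n$ must land in $(A\cup A')^n$. By invariance, this happens at any given step with probability at most $(1+\omega)^n-1$, which is at most $2n\omega$ when $n\omega\le1$. Hence some initial state stays in $A^n$ up to time $1/(4n\omega)$ with probability at least $1/2$. Finally $\mu^2k\ge p/k\ge p^\delta$, so $S\notin A$, and $\pi(S)\to1$ by (\ref{W4}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{ladder}]
\emph{Step 1: one state moving along the ladder.} Take functions $g_0,\dots,g_i$ on $E$. Let $\bar g_j$ be the $\pi_j$-average of $g_j$ on each cell, and $c_j$ its value on the core. Put
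\[
e_j=\|g_j-\bar g_j\|_{\pi_j},\quad d_j=\|g_j-g_{j-1}\|_{\pi_j},\quad R_j=\|g_j-c_j\|_{\pi_j},
\]
with $d_0=0$. Since $\pi_j(\mathsf C_j\cap\mathsf C_{j-1})\ge0.7$, the triangle inequality on this intersection gives $|c_j-c_{j-1}|\le2(e_j+d_j+e_{j-1})$.

Let $\omega=\sum_{A\ne\mathsf C_j}\pi_j(A)\pi_{j-1}(\cdot\mid A)$. By (c), $\omega\le4\pi_j$ and $\omega\le\lambda_j\pi_{j-1}$. The function $\bar g_j-c_j$ is constant on cells and zero on the core, so
\[
\|\bar g_j-c_j\|_{\pi_j}=\|\bar g_j-c_j\|_\omega\le2e_j+2d_j+\lambda_j^{1/2}R_{j-1}+|c_j-c_{j-1}|.
\]
Thus $R_j\le\lambda_j^{1/2}R_{j-1}+5(e_j+d_j+e_{j-1})$, with $R_0=e_0$. Iterating and using (b),
\begin{equation}\label{one}
\var_{\pi_i}(g_i)\le C\kappa N\sum_{j\le i}\{\D_{\pi_j}(g_j)+d_j^2\}.
\end{equation}

\emph{Step 2: displacing the other members.} Under $\pi^*$,
\[
Z_j=\prod_{l<j}\pi_{l+1}(x_l)/\pi_l(x_l)
\]
is a martingale with mean $1$ and variance at most $1/100$. Let $\tau$ be the first $j$ with $|Z_j-1|>1/2$. Kolmogorov's inequality gives $\pi^*(\tau\le N)\le1/25$. The event $\{\tau=j\}$ depends only on $x_0,\dots,x_{j-1}$.

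Fix $i$ and $x_{-i}$ with $\tau>i$, and let $w=\prod_{l\ne i}\pi_l(x_l)$. For $j\le i$, define
\[
T_j(z)=(x_0,\dots,x_{j-1},z,x_j,\dots,x_{i-1},x_{i+1},\dots,x_N).
\]
Then $\pi^*\{T_j(z)\}=w\pi_j(z)Z_i/Z_j\ge w\pi_j(z)/3$. The states $T_j(z)$ and $T_{j-1}(z)$ differ by an exchange, and both have mass at least $w\pi_j(z)/6$.

Apply (\ref{one}) to $g_j=f\circ T_j$, multiply by $w$, and sum over these $x_{-i}$. For fixed $i$ and $j$, the map $(x_{-i},z)\mapsto T_j(z)$ is injective. Hence
\begin{equation}\label{two}
\pi^*\{1_{\tau>i}\var(f\mid x_{-i})\}\le C\kappa N\D^*(f).
\end{equation}

\emph{Step 3: removing the constraint.} This step is in the spirit of the constrained Poincar\'e inequality of Martinelli \& Toninelli (2019). Let $\E_{<i}$ integrate out $x_0,\dots,x_{i-1}$. The operators $\Gamma_i=\E_{<i}-\E_{<i+1}$ are mutually orthogonal projections. If $\pi^*(f)=0$, then
\[
f=\sum_{i=0}^N\Gamma_i(1_{\tau>i}f)+\sum_{j=1}^N(\E_{<j}-\E_{<N+1})(1_{\tau=j}f).
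\]
Since $1_{\tau>i}$ does not depend on $x_i$, the squared norm of the first sum is at most the sum over $i$ of the left side of (\ref{two}). By the Cauchy--Schwarz inequality, used twice, the second sum has norm at most
\[
\sum_j\pi^*(\tau=j)^{1/2}\|1_{\tau=j}f\|_{\pi^*}\le\|f\|_{\pi^*}/5 .
\]
The result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
We verify the conditions of Proposition \ref{ladder} with $\kappa=Cp$, working on the event of Lemma \ref{events}. The symbol $\eps$ denotes a deterministic quantity, changing from line to line, that can be made as small as we wish by taking first $\Lambda$ and then $p$ large.

\emph{Step 1: parameters.} Since $H([p])=\mu\binom k2+O_P(p)$ and $k\le p/2$, with high probability
\begin{equation}\label{window}
\max\{\Lambda\surd p,\ \mu k^2/(\Lambda p)\}\le\theta\le\mu k/\Lambda .
\end{equation}
We treat all of the at most $p$ integers in this range simultaneously, and so regard $\theta$ as deterministic. The hypotheses give
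\begin{equation}\label{sizes}
b\ge\Lambda^2,\quad\mu^2k\ge\Lambda^2b,\quad p/k\le b,\quad k\ge\surd p,\quad\theta\ge\Lambda^{3/4}b^{1/8}(kp)^{1/4}.
\end{equation}
The last bound is the geometric mean, with weights $7/8$ and $1/8$, of the two lower bounds in (\ref{window}).

For $0<h\le h_*$, put
\[
\beta=h/\theta,\qquad r_h=e^{1-h/4}p,\qquad m=k+\lceil2r_h\rceil,\qquad n=2m\le14p .
\]
We have $(np)^{1/4}\le C\{(kp)^{1/4}+e^{-h/16}\surd p\}$ and $h\le28\log b$. Hence
\begin{equation}\label{small}
(1+h)\beta(np)^{1/4}\le\eps,\qquad(1+h)\beta\surd n\le\eps,\qquad\beta\le\eps\mu .
\end{equation}

\emph{Step 2: states far from $S$.} Let $u(x)=-\log\{\rho_h(x)/\rho_h(S)\}$. Write $\sigma=x\cap S$, $y=x\setminus S$ and $a=k-|\sigma|$, so that $r=a+|y|$. Then
\begin{equation}\label{energy}
u(x)=h(|y|-a)+\beta\mu\{ka-a(a+1)/2\}-\beta\{H_W(x)-H_W(S)\}.
\end{equation}
By (\ref{pairs}) and (\ref{W3}), the last term has modulus at most $C\beta\{\psi(r)\surd k+r\surd p\}\le\psi(r)+hr/2$. Since $\beta\mu k\ge\Lambda h$,
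\begin{equation}\label{rough}
hr/2-\psi(r)\le u(x)\le2\beta\mu kr+\psi(r).
\end{equation}
In particular, $\osc(u)=O(p^{3/2}\log p)$.

Let $\bar r=\rho_h(r)$. Since $u\le-\log\rho_h$, the mean $\rho_h(u)$ is at most the entropy of $\rho_h$. By subadditivity, this entropy is at most $\psi(\bar r)$. Averaging (\ref{rough}) now gives $h\bar r/2\le2\psi(\bar r)$, that is, $\bar r\le r_h$. If $r\ge r_h$, then $\psi(r)\le hr/4$, and so $u(x)\ge\psi(r)\ge\psi(\bar r)$. We have shown that
\begin{equation}\label{far}
\rho_h(r)\le r_h,\qquad u(x)\ge\rho_h(u)\quad\text{whenever }r(x)\ge r_h .
\end{equation}

Next write $u(x)=u(\sigma)+U(y)-\beta g_\sigma^Ty$, where
\[
U(y)=h|y|-\beta H_W(y),\qquad(g_\sigma)_i=\sum_{j\in\sigma}W_{ij}\quad(i\notin S).
\]
If $|y|>m$, then $|y|$ exceeds both $k$ and $2r_h$, so
\[
U(y)-\beta g_\sigma^Ty\ge(h-2\beta\|W\|)|y|\ge h|y|/2\ge\psi(|y|)+|y|\log2 .
\]
Comparison with $y=\emptyset$ gives, for every $\sigma$,
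\begin{equation}\label{tail}
\rho_h(|y|>m\mid\sigma)\le2^{-m}\le2^{-\surd p}.
\end{equation}

\emph{Step 3: integrating out the variables outside $S$.} Put
\[
v=\beta\mu,\quad B=vk,\quad t=va\in[0,B],\quad G(t)=t-\frac{t^2}{2B},\quad\eta=\frac\theta{\mu k}+\frac1{2k}\le\eps .
\]
We claim that, with high probability, for all $\theta$ in (\ref{window}), all $h>0$ in the ladder and all $\sigma\subset S$,
\begin{align}
|\log\rho_h(\sigma)-c_1+k\{G(t)-\eta t\}|&\le\eps k,\label{free}\\
|\rho_h(u\mid\sigma,|y|\le m)-c_2-k\{G(t)-\eta t\}|&\le\eps k.\label{mean}
\end{align}
Here $\rho_h(\sigma)$ is the marginal probability that $x\cap S=\sigma$, and $c_1,c_2$ do not depend on $\sigma$.

By (\ref{W1}) with $n=k$, we have $\beta|H_W(\sigma)|\le\eps k$. So (\ref{energy}) shows that $u(\sigma)$ is within $\eps k$ of $k\{G(t)-\eta t\}$. It remains to control the contribution of $y$.

Condition on the restriction of $W$ to $S^c$, assuming only that it satisfies (\ref{W1}) and (\ref{W2}). For any real vector $g$, let $\nu_g(y)\propto\chi_n(|y|)\exp\{-U(y)+\beta g^Ty\}$, and define
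\[
\Psi(g)=\log\nu_0(e^{\beta g^Ty}),\qquad\Phi(g)=\nu_g(U).
\]
Lemma \ref{sparse} applies to every $\nu_g$. Since $|y|\le4n$, (\ref{P2}) gives
\[
\var_{\nu_g}(s^Ty)\le2\min(|s|^2,4n\|s\|_\infty^2),\qquad
\var_{\nu_g}(U)\le8n(h+\beta\|W\|)^2\le Ch^2n .
\]
The derivatives are
\begin{align*}
\partial_i\Psi&=\beta\nu_g(y_i),&\partial_i^2\Psi&=\beta^2\var_{\nu_g}(y_i),\\
\partial_i\Phi&=\beta\operatorname{cov}_{\nu_g}(U,y_i),&\partial_i^2\Phi&=\beta^2\{1-2\nu_g(y_i)\}\operatorname{cov}_{\nu_g}(U,y_i).
\end{align*}
Apply the Cauchy--Schwarz inequality to $\operatorname{cov}_{\nu_g}(U,s^Ty)$, first with $s$ a unit vector and then with $s$ a vector of signs. For each of $F=\Psi$, $F=\Psi(2\,\cdot)$ and $F=\Phi$, we obtain, uniformly in $g$,
\[
|\nabla F|\le C(1+h)\beta\surd n\le\eps,\qquad\sum_i|\partial_i^2F|\le C(1+h)\beta^2n\le\eps .
\]

For fixed $\sigma$, the vector $g_\sigma$ is independent of $F$. Represent its coordinates as $\mathsf B_i(\tau_i)$, with independent Brownian motions $\mathsf B_i$. In the Gaussian case, $\tau_i=|\sigma|$. In the binary case, $\tau_i$ is the time at which $\mathsf B_i$ completes $|\sigma|$ successive displacements of size one. The exit time $T$ from $[-1,1]$ has $\E e^{T/2}=1/\cos1<2$. So, in both cases, $\pr(\max_i\tau_i>6k)\le p2^ke^{-3k}$.

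Apply It\^o's formula to $F$ along these stopped Brownian motions, up to time $6k$. The drift is at most $3\eps k$ in modulus. The martingale has quadratic variation at most $6\eps^2k$, so it exceeds $6\eps k$ in modulus with probability at most $2e^{-3k}$. Thus
\[
\pr\{|F(g_\sigma)-F(0)|>9\eps k\}\le(p2^k+2)e^{-3k}.
\]
As $k\ge\surd p$, this permits a union bound over the $2^k$ sets $\sigma$ and the at most $p^5$ pairs $(\theta,h)$.

By convexity, $\nu_g(\beta g^Ty)=g^T\nabla\Psi(g)$ lies between $\Psi(g)-\Psi(0)$ and $\Psi(2g)-\Psi(g)$. It is therefore also at most $\eps k$ in modulus at $g=g_\sigma$. Finally, by (\ref{tail}), replacing $\chi_n(|y|)$ by any cutoff between $1_{|y|\le m}$ and $1$ changes the logarithm of the normalizing constant, and the mean of $u$, by $o(1)$. This proves (\ref{free}) and (\ref{mean}).

\emph{Step 4: cells for the first half of the ladder.} For $h>0$, the core is $\mathsf C=\{t\le1/2,\ |y|\le m\}$. Each $\sigma$ with $t>1/2$ gives a cell $\{x:x\cap S=\sigma,\ |y|\le m\}$, which we call a fibre. Each state with $|y|>m$ is a cell by itself. We show that
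\begin{equation}\label{cells}
\rho_h(\mathsf C)=1-o(1),\qquad\rho_h(u\mid A)\ge\rho_h(u)\quad\text{for every cell }A\ne\mathsf C .
\end{equation}
The singletons are covered by (\ref{far}) and (\ref{tail}). If $B\le1/2$ there are no fibres, so suppose that $B>1/2$. For $0\le t'\le2/5$ and $t'\le t\le B$,
\begin{equation}\label{slope}
G(t)-G(t')=(t-t')\{1-(t+t')/(2B)\}\ge(t-t')/10 .
\end{equation}

Let $\operatorname{ent}$ be the binary entropy, so that $\log\binom ka=k\operatorname{ent}(t/B)+O(\log k)$. Using $\log z\le z/e$, for $3/8\le t<B$ we have
\[
\frac d{dt}\operatorname{ent}(t/B)=\frac1B\log\frac{B-t}t\le\frac{G'(t)}{et}\le0.99\,G'(t).
\]
The possible values of $t$ have spacing $v=o(1)$, so one of them, $t'$, lies in $[0.375,0.38]$. By (\ref{free}) and (\ref{slope}), the mass of any value $t\ge2/5$, relative to that of $t'$, is at most
\[
\exp[-k\{(t-t')(10^{-3}-\eta)-\eps\}]\le e^{-ck}.
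\]
Hence $\rho_h(t\ge2/5)\le ke^{-ck}$, and the first part of (\ref{cells}) follows.

It also follows from (\ref{mean}) that $\rho_h(u)\le c_2+kG(2/5)+\eps k$. On a fibre, (\ref{slope}) gives $G(t)-\eta t\ge G(2/5)+(1/50-\eta)t$, with $t>1/2$. A second use of (\ref{mean}) completes the proof of (\ref{cells}).

\emph{Step 5: mixing within these cells.} For a fibre $A$, the measure $\chi_n(|y|)\rho_h1_{x\cap S=\sigma}$ dominates $\rho_h1_A$ and is proportional to $\nu_{g_\sigma}$. These measures sum to at most $\rho_h$. By (\ref{P1}), the fibres together contribute at most $7n\D_{\rho_h}(f)$ to condition (b).

For the core we use a Gaussian latent variable, the Hubbard--Stratonovich transform; see Koehler et al.\ (2022) for its use with low-rank interactions. In the coordinates $z=x\triangle S$, (\ref{energy}) gives $\rho_h\propto we^{va^2/2}$, where
\[
w=\exp\{-(1-\eta)Ba-h|y|+\beta H_W(x)\}.
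\]
For every real $\xi$, Lemma \ref{sparse} applies to $\nu^\xi\propto\chi_n(|z|)we^{\xi a}$, with $\varsigma_i=-1$ exactly on $S$. Define
\[
\tilde\rho(x)=\rho_h(x)\chi_n(|z|)\pr\{\mathcal N(t,v)\le1/2\}
\ \propto\ \chi_n(|z|)\,w\int_{-\infty}^{1/2}e^{\xi a-\xi^2/(2v)}\,d\xi .
\]
On the core, $|z|\le k+m\le n$. Hence $\rho_h1_{\mathsf C}/2\le\tilde\rho\le\rho_h$. After normalization, $\tilde\rho$ is a mixture of the $\nu^\xi$ over $\xi\le1/2$. The logarithm of the mixing density has second derivative $\var_{\nu^\xi}(a)-1/v$. By (\ref{P2}) and the monotonicity of $\nu^\xi(a)$ in $\xi$,
\[
\var_{\nu^\xi}(a)\le\tfrac53\nu^\xi(a)\le\tfrac53\nu^{1/2}(a).
\]

Let $P$ be the law under which the elements of $S$ are omitted independently, with log odds $1/2-(1-\eta)B$. By (\ref{tail}) and (\ref{free}), the law of $\sigma$ under $\nu^{1/2}$ is at most $e^{\eps k}P$. Jensen's inequality and the convexity of the cumulant generating function give
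\[
\frac B{20}\nu^{1/2}(a)\le\eps k+\log P(e^{Ba/20})\le\eps k+\frac B{20}\,\frac k{1+e^{0.9B-1/2}} .
\]
Since $1+e^{s-1/2}\ge2s$ for all real $s$, we obtain $v\nu^{1/2}(a)\le20\eps+1/1.8\le0.57$. Therefore $\var_{\nu^\xi}(a)\le0.95/v$, and the mixing density is log-concave with curvature at least $1/(20v)$.

Such a density on an interval satisfies $\var(\phi)\le20v\,\E(\phi'^2)$ (Brascamp \& Lieb, 1976). Take $\phi(\xi)=\nu^\xi(f)$, for which $\phi'=\operatorname{cov}_{\nu^\xi}(f,a)$. Then $\var(\phi)\le19\,\E\var_{\nu^\xi}(f)$. The law of total variance, (\ref{P1}) and superadditivity give $\V_{\tilde\rho}(f)\le140n\D_{\tilde\rho}(f)$. Thus
\[
\V_{\rho_h1_{\mathsf C}}(f)\le280n\D_{\rho_h}(f).
\]
This proves (b) for $1\le j\le M$. For the uniform distribution $\pi_0$, (b) is the Poincar\'e inequality on the cube.

\emph{Step 6: ratios in the first half.} We have $\pi_j\propto\pi_{j-1}e^{-u_*/M}$, where $u_*$ is $u$ at $h=h_*$. Its oscillation $\Omega$ satisfies $\Omega^2/M\to0$. The ratios $\pi_j/\pi_{j-1}$ lie between $e^{-\Omega/M}$ and $e^{\Omega/M}$. Consequently
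\begin{equation}\label{chi}
\pi_j(\pi_j/\pi_{j-1})=1+\var_{\pi_{j-1}}(\pi_j/\pi_{j-1})\le1+C\Omega^2/M^2,
\end{equation}
and the product of these $M$ terms is $1+o(1)$. Since $u_*$ is a positive multiple of $u$, (\ref{cells}), Jensen's inequality and Hoeffding's lemma give, for $A\ne\mathsf C_j$,
\[
\frac{\pi_j(A)}{\pi_{j-1}(A)}=\frac{\pi_j(e^{u_*/M})}{\pi_j(e^{u_*/M}\mid A)}\le\exp\{\Omega^2/(8M^2)\}=:\lambda_j .
\]
The product of these $\lambda_j$ is also $1+o(1)$.

\emph{Step 7: the second half of the ladder.} Here $\pi_j\propto\pi_{j-1}e^{-\Delta/M}$, with
\[
\Delta(x)=-\log\{\pi(x)/\pi(S)\}-u_*(x).
\]
Let $n_*=p/b^5$. Take the core to be $\{r\le n_*\}$ and every other cell to be a singleton. If $r>n_*$, then $\psi(r)\le r(1+5\log b)$. So (\ref{W4}), (\ref{sizes}), (\ref{small}) and (\ref{rough}) give
\begin{equation}\label{Delta}
\Delta(x)\ge(1/12-\eps)\mu^2kr-8\psi(r)\ge\mu^2kr/20\qquad(r>n_*).
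\end{equation}
By (\ref{far}), $\pi_M(r)\le ep/b^7$. Hence $\pi_M(r>n_*)\le e/b^2\le\eps$.

Suppose first that $n_*<1$, which includes the clique case. The core is $\{S\}$, so (b) is trivial. Since $\Delta\ge0=\Delta(S)$, the ratio $\pi_j/\pi_{j-1}$ is largest at $S$. Call its value there $\lambda_j$. Then $\lambda_j\ge1$ and $\prod_{j>M}\lambda_j\le1/\pi_M(S)\le1+\eps$. This gives (a), (c) and the two conditions on ratios.

Suppose now that $n_*\ge1$, so that $\mu\le p^{-3/10}$. In (\ref{lik}), $\gamma\le2\mu$ and $\gamma'\le\mu^2$. By (\ref{pairs}), (\ref{W3}), (\ref{prior}) and (\ref{rough}),
\[
|\Delta(x)|\le C\{b^2r+\psi(r)\}.
\]
Thus $\osc(\Delta)=O(p^{7/5})$, and the ratios are controlled as in (\ref{chi}). Also $\pi_M(\Delta)\le Cn_*$, by the concavity of $\psi$.

Along the path proportional to $\pi_Me^{-s\Delta}$, $0\le s\le1$, the mean of $\Delta$ decreases. By (\ref{Delta}), it stays below $\Delta(x)$ for every $x$ outside the core, because $\mu^2k\ge\Lambda^4$. The mass of every such $x$ therefore decreases. This proves (a), and (c) with $\lambda_j=1$.

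For (b), apply Lemma \ref{sparse} to $w(z)=\pi_j(z\triangle S)$ with $n=\lfloor n_*\rfloor$. Since $n/k\le b^{-4}$, only dimensions in $[k/2,3k/2]$ occur. There the second differences of $\log\varpi$ are $O(1/k)$. Hence, for some $0\le\beta'\le2\mu$,
\[
J_{ii'}=\beta'\varsigma_i\varsigma_{i'}W_{ii'}+O(\mu^2+1/k).
\]
The hypotheses hold because $\beta'(np)^{1/4}\le2b^{-1/4}$ and $n(\mu^2+1/k)\le2b^{-3}$. As $\pi_j1_{\mathsf C_j}\le\chi_n\pi_j\le\pi_j$, (\ref{P1}) gives (b).

\emph{Step 8: conclusion.} Proposition \ref{ladder} gives $\var_{\pi^*}(f)\le CpN^2\D^*(f)$. The Dirichlet form of $\widetilde K$ is at least $c\D^*(f)/(Np^2)$. Its spectral gap is therefore at least $c/(p^3N^3)\ge cp^{-15}$.

Each $\log\pi_j$ has oscillation $O(p^2)$ on its support, so $\log\{1/\pi^*(x_{0:N})\}\le Cp^6$ on the support of $\pi^*$. Since $\widetilde K$ is lazy and reversible, the total variation distance after $t$ steps is at most $\pi^*(x_{0:N})^{-1/2}\exp(-ctp^{-15})$.
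\end{proof}

\bigskip
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}\setlength{\itemsep}{0pt}}
\item {\sc Alon}, N., {\sc Krivelevich}, M. \& {\sc Sudakov}, B. (1998). Finding a large hidden clique in a random graph. {\it Random Struct. Algor.} {\bf 13}, 457--66.
\item {\sc Angelini}, M. C. (2018). Parallel tempering for the planted clique problem. {\it J. Statist. Mech.}, 073404.
\item {\sc Ben Arous}, G., {\sc Wein}, A. S. \& {\sc Zadik}, I. (2020). Free energy wells and overlap gap property in sparse PCA. arXiv:2006.10689.
\item {\sc Brascamp}, H. J. \& {\sc Lieb}, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\it J. Funct. Anal.} {\bf 22}, 366--89.
\item {\sc Chen}, Z., {\sc Mossel}, E. \& {\sc Zadik}, I. (2023). Almost-linear planted cliques elude the Metropolis process. {\it Proc. SODA}. arXiv:2204.01911.
\item {\sc Deshpande}, Y. \& {\sc Montanari}, A. (2015). Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. {\it Found. Comput. Math.} {\bf 15}, 1069--128.
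\item {\sc Gamarnik}, D. \& {\sc Zadik}, I. (2019). The landscape of the planted clique problem: dense subgraphs and the overlap gap property. arXiv:1904.07174.
\item {\sc Geyer}, C. J. (1991). Markov chain Monte Carlo maximum likelihood. In {\it Computing Science and Statistics: Proc. 23rd Symp. Interface}, 156--63.
\item {\sc Gheissari}, R., {\sc Jagannath}, A. \& {\sc Xu}, Y. (2023). Finding planted cliques using gradient descent. arXiv:2311.07540.
\item {\sc Green}, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. {\it Biometrika} {\bf 82}, 711--32.
\item {\sc Hajek}, B., {\sc Wu}, Y. \& {\sc Xu}, J. (2018). Submatrix localization via message passing. {\it J. Mach. Learn. Res.} {\bf 18}.
\item {\sc Jasra}, A., {\sc Stephens}, D. A. \& {\sc Holmes}, C. C. (2007). Population-based reversible jump Markov chain Monte Carlo. {\it Biometrika} {\bf 94}, 787--807.
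\item {\sc Jerrum}, M. (1992). Large cliques elude the Metropolis process. {\it Random Struct. Algor.} {\bf 3}, 347--59.
\item {\sc Koehler}, F., {\sc Lee}, H. \& {\sc Risteski}, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. {\it Proc. COLT}.
\item {\sc Kumar}, S., {\sc Sarkar}, P., {\sc Tian}, K. \& {\sc Zhu}, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
\item {\sc Lee}, H. \& {\sc Shen}, Z. (2023). Improved bound for mixing time of parallel tempering. arXiv:2304.01303.
\item {\sc Lovig}, M., {\sc Sheehan}, C., {\sc Tsirkas}, K. \& {\sc Zadik}, I. (2025). Almost-optimal local-search methods for sparse tensor PCA. Preprint.
\item {\sc Madras}, N. \& {\sc Zheng}, Z. (2003). On the swapping algorithm. {\it Random Struct. Algor.} {\bf 22}, 66--97.
\item {\sc Martinelli}, F. \& {\sc Toninelli}, C. (2019). Towards a universality picture for the relaxation to equilibrium of kinetically constrained models. {\it Ann. Prob.} {\bf 47}, 324--61.
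\item {\sc Montanari}, A. \& {\sc Wu}, Y. (2023). Posterior sampling from the spiked models via diffusion processes. arXiv:2304.11449.
\item {\sc Oppenheim}, I. (2018). Local spectral expansion approach to high dimensional expanders part I: descent of spectral gaps. {\it Discrete Comput. Geom.} {\bf 59}, 293--330.
\item {\sc Paliy}, V. \& {\sc Sohn}, Y. (2026). Rapid mixing within a phase for Ising models. arXiv:2610.23777.
\item {\sc Rudzis}, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.
\item {\sc Sohn}, Y. \& {\sc Wein}, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. {\it Proc. STOC}.
\item {\sc Son}, S. (2026). Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
\item {\sc Woodard}, D. B., {\sc Schmidler}, S. C. \& {\sc Huber}, M. (2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. {\it Ann. Appl. Prob.} {\bf 19}, 617--40.
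\end{list}

\end{document}
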